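# Optimal Rates, CLTs and the Price of Finite Variance for Subcanonical Debiased Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract** In subcanonical problems, the usual debiased estimators converge more slowly than their biased competitors. We study how much of this loss is unavoidable. Only calls to the simulator are charged, and the error in a bounded target is measured in the worst case over a class of models. We assume either that the class is convex and weakly compact with a continuous affine target, or that the desired rate is polynomially slower than the canonical one. Let $u_k$ be the ratio of the minimax error over all algorithms, adaptive and biased ones included, to the desired rate, along an explicit sequence of budgets. The sample mean of a single unbiased estimator attains the rate if and only if $(u_k)$ is bounded. For a subcanonical problem of the convex type, one such estimator is minimax up to an absolute constant at every budget. If $u_k\to0$, the usual Student interval can be made uniformly asymptotically valid; for polynomially subcanonical rates, no algorithm has normal intervals otherwise. If $\sum u_k^2<\infty$, the variance can be made finite, and this condition is necessary when one prior is hard at all large budgets. For an Euler-type multilevel hierarchy used as a black box, the iterated logarithm of Zheng, Blanchet and Glynn is therefore unavoidable with finite variance, and it disappears without that requirement.

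**Keywords** Monte Carlo estimator efficiency · Minimax rates · Subcanonical convergence rates · Central limit theorems · Infinite mean generation time · Infinite variance

## 1 Introduction

The efficiency of a Monte Carlo method is usually judged through an unbiased estimator $X$ of the target $z$ and the time $\tau$ needed to generate it. Let $(X_i,\tau_i)$ be independent and identically distributed (iid) copies of this pair. A budget $c$ pays for $N(c)=\max\{n\ge0:\tau_1+\dots+\tau_n\le c\}$ copies, and one reports their mean $\bar X_{N(c)}$. If $E(\tau)$ and $\mathrm{Var}(X)$ are finite, the central limit theorem (CLT)

$$c^{1/2}\big(\bar X_{N(c)}-z\big)\Rightarrow\sqrt{E(\tau)\,\mathrm{Var}(X)}\;N(0,1) \tag{1}$$

gives both the canonical rate $c^{-1/2}$ and confidence intervals; see [8].

Debiased multilevel Monte Carlo (MLMC) [12, 14] often cannot make both moments finite. Zheng, Blanchet and Glynn [18] found substitutes for (1) when $E(\tau)=\infty$. For finite variance and suitable regularly varying tails, their theorems show that the error has exact order $\sqrt{E(\tau\wedge c)/c}$. For the Euler scheme they obtain the rate

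$$c^{-1/2}\,(\log c)\,(\log\log c)^{\delta/2},\qquad \delta>1, \tag{2}$$

whereas biased MLMC [7] achieves $\delta=0$. These results evaluate a given estimator. They do not say which rates can be reached by some estimator. In particular, they leave open whether a gap such as that in (2) is caused by unbiasedness, by the demand for a CLT, by finite variance, or merely by the construction used.

We address this question for general simulation problems. Let $e(c)$ be the smallest worst-case error that any algorithm can achieve with budget $c$. Given a subcanonical rate $\varphi$, we define budgets $c_k$ that depend only on $\varphi$, and put $u_k=e(c_k)/\varphi(c_k)$. Assume either that the model class is convex and weakly compact with a continuous affine target, or that $\varphi$ is polynomially slower than $c^{-1/2}$. In the second case, the class and the bounded target are arbitrary. We prove the following.

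- An unbiased estimator whose sample mean converges at rate $\varphi$ exists if and only if $(u_k)$ is bounded. For a subcanonical problem of the convex type, one estimator has mean absolute error at most $Ce(c)$ at every budget, where $C$ is an absolute constant.
- If $u_k\to0$, the estimator can be chosen so that its Student interval is uniformly asymptotically valid and has length of order $\varphi$. For polynomially subcanonical rates, this condition is necessary for normal intervals from any algorithm.
- If $\sum u_k^2<\infty$, the estimator can be chosen with finite variance and $\sqrt{E(\tau\wedge c)/c}=O(\varphi(c))$. This condition is necessary whenever one prior is hard at all large budgets.

The standard multilevel classes have such a prior. For algorithms that see only the level differences, the restriction $\delta>1$ in (2) thus applies to every finite variance unbiased estimator, while an infinite variance estimator reaches $\delta=0$ with valid intervals.

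Earlier comparisons of biased and unbiased methods concern particular families of estimators. Optimal randomizations are computed in [10, 14], stratified estimators are compared with MLMC in [15], and parallel cost is studied in [16]. In the subcanonical case, [4] comes within logarithmic factors of MLMC by letting the sample size grow with the level, a device we also use. The sequential Cramér–Rao inequality [17] covers general unbiased estimators, but gives no information when $E(\tau)=\infty$. For linear functionals of a fixed iid sample, Polyanskiy and Wu [13], following [5, 9], show that a biased empirical mean, chosen anew for each sample size, is minimax up to a constant. Our Proposition 1 is a counterpart for adaptive sampling with costs. Its minimax step follows [9, 13]; see [2] for a related theorem on Boolean query algorithms. Its proof also hides one real instance among simulated ones, as in direct sum arguments [1]. The budgets $c_k$ are the discretizing sequences of real interpolation theory [3].

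Arithmetic is free in our cost model, and the general theorems are existence results. Sect. 2 proves the three criteria (Theorems 1–3). Sect. 3 applies them to multilevel hierarchies, and Sect. 4 gives explicit rate-optimal estimators for that setting.

## 2 The Key Theorems for Subcanonical Rates

Let $Q$ be a countable set. A *scenario* is a point $\omega\in\mathbb R^Q$. Its coordinates are the quantities that the simulator can compute from one set of random inputs, and reading $\omega(q)$ has a price $\ell(q)\ge1$. A *model* is a Borel probability measure $\mu$ on $\mathbb R^Q$. We are given a class $\mathcal M$ of models and a target $z:\mathcal M\to[-1,1]$.

An *algorithm* has access to iid scenarios $\omega_1,\omega_2,\dots$ with unknown law $\mu\in\mathcal M$, and to an independent uniform seed $U$. At each step, as a Borel function of $U$ and the answers so far, it either reads a coordinate of some scenario or stops and returns an output. Its *cost* is the sum of the prices paid, and is required to be a.s. finite. The minimax error is

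$$e(c)=\inf\Big\{\varepsilon:\text{ some algorithm of cost at most }c\text{ has output }T\text{ with }\sup_{\mu}P_\mu(|T-z(\mu)|>\varepsilon)\le\tfrac14\Big\}.$$

An *estimator* $(X,\tau)$ consists of the output of an algorithm and a finite generation time $\tau\ge\max(1,\text{cost})$ determined by the run. Idle time is thus allowed, as in [18]. The estimator is *unbiased* if $E_\mu|X|<\infty$ and $E_\mu(X)=z(\mu)$ for all $\mu\in\mathcal M$. An empty sample mean equals 0.

A *subcanonical rate* is a continuous function $\varphi$ on $[1,\infty)$ with $\varphi(1)=1$, such that $\varphi$ is nonincreasing with limit 0 and

$$r(c)=c\,\varphi(c)^2$$

is nondecreasing with limit $\infty$. Put $c_0=1$ and

$$c_{k+1}=\min\{c:\ \varphi(c)\le\varphi(c_k)/2\ \text{ and }\ r(c)\ge4r(c_k)\},\qquad u_k=\frac{e(c_k)}{\varphi(c_k)}.$$

We write $a_k=\varphi(c_k)$ and $b_k=r(c_k)^{1/2}$, so that $c_k=b_k^2/a_k^2$ and

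$$a_{k+1}\le a_k/2,\qquad b_{k+1}\ge2b_k,\qquad\text{with equality in at least one.} \tag{3}$$

In particular, $c_{k+1}\ge16c_k$. We shall assume one of the following two conditions.

**A1.** The class $\mathcal M$ is convex and weakly compact, and $z$ is affine and weakly continuous, normalized so that $\min z=-1$ and $\max z=1$.

**A2.** There exists $\lambda\ge4$ such that $r(\lambda c)\ge4r(c)$ for $c\ge1$.

*Remark 1* A1 places no restriction on the rate, and A2 places none on the problem. A2 is what we mean by a polynomially subcanonical rate. It holds whenever $\varphi$ is regularly varying with index in $(-1/2,0]$. It implies that

$$a_{k+1}\ge\lambda^{-1/2}a_k. \tag{4}$$

Indeed, if $a_{k+1}<a_k/2$, then $c_{k+1}$ is the first point at which $r\ge4r(c_k)$, so $c_{k+1}\le\lambda c_k$.

**Theorem 1** *(a) Let $\varphi$ be a subcanonical rate and assume A1 or A2. There exists an unbiased estimator with*

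$$\sup_\mu E_\mu\big|\bar X_{N(c)}-z(\mu)\big|=O(\varphi(c))$$

*if and only if $(u_k)$ is bounded. This is also equivalent to $e(c)=O(\varphi(c))$.*

*(b) Assume A1. If $e(c)\to0$ and $c^{1/2}e(c)$ is unbounded, there exists an unbiased estimator with*

$$\sup_\mu E_\mu\big|\bar X_{N(c)}-z(\mu)\big|\le C\,e(c)\qquad\text{for all }c\ge1,$$

*where $C$ is an absolute constant.*

The proof needs three preliminary results. The first bounds the error of a sample mean under a budget, with no condition on the tail of $\tau$.

**Lemma 1** *Let $(Y_i,\tau_i)$ be iid with $\tau_i\ge1$, and put $R=E(\tau_1\wedge c)$. Then $E|\bar Y_{N(c)}|\le E|Y_1|$. If $E(Y_1)=0$ and $E(Y_1^2)\le v$, then $E|\bar Y_{N(c)}|\le7\sqrt{vR/c}$.*

*Proof* Write $N=N(c)$. The event $\{N=n\}$ is symmetric in the first $n$ pairs. Hence $E(|\bar Y_n|;N=n)\le E(|Y_1|;N=n)$, and summing gives the first claim.

For the second, put $m=c/R$, $\tau_i'=\tau_i\wedge c$ and $S_n=Y_1+\dots+Y_n$. Doob's inequality for the reverse martingale $(\bar Y_n)$ gives $E(|\bar Y_N|;N>m)\le2\sqrt{v/m}$. Since $\tau_1'+\dots+\tau'_{N+1}\ge c$, the same symmetry gives

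$$c\,E(|\bar Y_N|;1\le N\le m)\le E\Big(\tau_1'\max_{1\le n\le m}|S_n|\Big)+\sum_{1\le n\le m}E\big(|\bar Y_n|\,\tau'_{n+1}\big).$$

In the first term, separate $Y_1$ from $S_n-Y_1$, which is independent of $\tau_1'$. The Cauchy–Schwarz and Doob inequalities bound this term by $\sqrt{cRv}+2R\sqrt{vm}$. The second term is at most $2R\sqrt{vm}$. As $R\sqrt{vm}=\sqrt{cRv}$, the claim follows. □

Suppose that an unbiased estimator is split as $X=X'+X''$. Apply Lemma 1 to the two centered parts, and note that $P(N(c)=0)\le R/c$. This yields

$$E\big|\bar X_{N(c)}-z\big|\le7\sqrt{E(X'^2)R/c}+2E|X''|+|z|R/c. \tag{5}$$

Next we show that under A1 any algorithm can be replaced by an average. Call an algorithm a *probe* if it reads only $\omega_1$. Define

$$\psi(c)=\inf\Big\{\sup_\mu|y+E_\mu(Y)-z(\mu)|+c^{-1/2}\sup_\mu\sqrt{E_\mu(Y^2)}\Big\}, \tag{6}$$

where the infimum is over constants $y$ and outputs $Y$ of probes whose mean cost is at most 1 under every $\mu\in\mathcal M$. Then $\psi$ is nonincreasing and $c^{1/2}\psi(c)$ is nondecreasing, so $\psi$ is continuous. Under A1 we have $\psi(1)=1$. The choice $y=Y=0$ gives the upper bound, and the lower bound holds because the range of $z$ has length 2.

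**Proposition 1** *Under A1, $e(c)/12\le\psi(c)\le25\,e(c)$ for $c\ge1$.*

*Proof* For $c\ge8$, average $\lfloor c/8\rfloor$ runs of a probe and add $y$, aborting if the cost would exceed $c$. The abort has probability at most $1/8$. With probability at least $7/8$, the average is within $\sqrt{128E_\mu(Y^2)/c}$ of its mean. So $e(c)\le12\psi(c)$. For $c<8$, use $e(c)\le1$ and $\psi(c)\ge c^{-1/2}$.

For the other inequality, fix $\varepsilon>e(c)$ and an algorithm $T$ of cost at most $c$ whose error exceeds $\varepsilon$ with probability at most $1/4$. Put $n=\lceil c\rceil$. The algorithm makes at most $n$ reads. Relabeling the scenarios in order of first use, we may assume that it reads only $\omega_1,\dots,\omega_n$. For a probe $Y$ with bounded output and cost, set

$$F_1(Y;\mu)=E_\mu(\mathrm{cost})+\frac{E_\mu(Y^2)}{18c\varepsilon^2}-5,$$

$$F_2(Y;\nu,\nu')=z(\nu)-z(\nu')-E_\nu(Y)+E_{\nu'}(Y)-7\varepsilon .$$

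We first show that for each triple $\mu,\nu,\nu'\in\mathcal M$, some probe makes both quantities negative. Let $d=z(\nu)-z(\nu')$. If $d\le6\varepsilon$, take the probe that reads nothing and returns 0. Otherwise, put

$$\mu_\theta=\tfrac12(\mu+\nu')+\frac{3\varepsilon\theta}{d}(\nu-\nu'),\qquad0\le\theta\le1 .$$

Then $\mu_\theta\in\mathcal M$, $\mu\le2\mu_\theta$ and $z(\mu_1)-z(\mu_0)=3\varepsilon$. The variable $G=6\varepsilon\,I(T>z(\mu_0)+\varepsilon)$ therefore satisfies $E_{\mu_1}(G)-E_{\mu_0}(G)\ge3\varepsilon$.

Let $\Theta$ be uniform on $(0,1)$, and run the algorithm on scenarios that are iid with law $\mu_\Theta$ given $\Theta$. Let $\mathcal F_j$ be generated by $\Theta$, $U$ and the first $j$ answers. Let $I_j$ be the index of the scenario read at step $j$, with $I_j=0$ after stopping; it is $\mathcal F_{j-1}$-measurable. Take Borel versions $M_j\in[0,6\varepsilon]$ of $E(G\mid\mathcal F_j)$, and collect the increments due to scenario $i$:

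$$\Lambda_i=\sum_{j=1}^nI(I_j=i)\,(M_j-M_{j-1}).$$

Orthogonality of martingale increments gives $\sum_iE(\Lambda_i^2)\le\mathrm{Var}(G)\le9\varepsilon^2$.

Let $h(\theta,\cdot)=d(\mu_1-\mu_0)/d\mu_\theta$, and put $H^i=h(\Theta,\omega_i)$ and $H^i_j=E(H^i\mid\mathcal F_j)$. Then $E|H^i|\le2$ and $H^i_0=0$. The event that the first $j$ reads form a given list depends only on $U$ and the listed coordinates. On that event, $\mathcal F_j$ agrees with the $\sigma$-field generated by these variables and $\Theta$. The scenarios are independent given $\Theta$, so on that event $H^i_j$ is the $\mu_\Theta$-conditional mean of $h(\Theta,\cdot)$ given the listed coordinates of $\omega_i$ alone. Hence $H^i_j=H^i_{j-1}$ unless $I_j=i$, and

$$E(GH^i)=\sum_{j=1}^nE\big((M_j-M_{j-1})(H^i_j-H^i_{j-1})\big)=E(\Lambda_iH^i). \tag{7}$$

Define a probe as follows. It draws $\Theta$, $U$ and a uniform index $i\in\{1,\dots,n\}$. It simulates the scenarios other than $\omega_i$ from $\mu_\Theta$ at no cost, places the real scenario in position $i$, runs the algorithm, and returns $Y=n\Lambda_i$. Summed over $i$, the right side of (7) equals $E_{\mu_1}(Y)-E_{\mu_0}(Y)$. By the product rule for $\mu_\theta^{\otimes n}$, the left side sums to $\int_0^1\frac{d}{d\theta}E_{\mu_\theta}(G)\,d\theta\ge3\varepsilon$. Thus $E_\nu(Y)-E_{\nu'}(Y)\ge d$. Because $\mu\le2\mu_\theta$, we also have

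$$E_\mu(\mathrm{cost})\le2c/n\le2,\qquad E_\mu(Y^2)\le2n\sum_iE(\Lambda_i^2)\le36c\varepsilon^2 .$$

So $F_1<0$ and $F_2<0$ at the given triple.

We may take this probe to be *regular*, meaning that the conditional means of its cost, of $Y$ and of $Y^2$ given the scenario are bounded continuous functions. First force it to stop with output 0 when its string of reads is about to leave a large finite set of strings. By dominated convergence, this changes $F_1$ and $F_2$ arbitrarily little. Next replace the output by its conditional mean given the reads and answers, which does not increase $F_1$ or $F_2$. The probe is now described by finitely many Borel functions of the answers. These give the probabilities of the next action and the output, and take values in a simplex or a bounded interval. Approximate them in $(\mu+\nu+\nu')$-measure by continuous functions with values in the same sets. The three conditional means are polynomials in these functions, so the strict inequalities survive.

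We now find one probe that serves all triples. For $x=(\rho,\mu,\nu,\nu')$ in the compact set $[0,1]\times\mathcal M^3$, put

$$L(Y,x)=\rho F_1(Y;\mu)+(1-\rho)F_2(Y;\nu,\nu').$$

For regular $Y$ the sets $\{x:L(Y,x)<0\}$ are open, and they form a cover. Choose a finite subcover, given by $Y^1,\dots,Y^m$. The set of vectors $(L(Y^l,x))_{l\le m}$ is compact and misses $[0,\infty)^m$. It is convex because $\mathcal M$ is convex and $F_1,F_2$ are affine in the models. Strict separation gives a probability vector $(\pi_l)$ with $\sum_l\pi_lL(Y^l,x)<0$ for all $x$.

Let $Y$ run $Y^l$ with probability $\pi_l$. Taking $\rho=1$ shows that its mean cost is at most 5 and that $E_\mu(Y^2)\le90c\varepsilon^2$ for all $\mu$. Taking $\rho=0$ shows that $z(\mu)-E_\mu(Y)$ stays within $3.5\varepsilon$ of a constant. Finally, run this probe only with probability $1/5$ and multiply its output by 5. We obtain $\psi(c)\le(3.5+\sqrt{450})\,\varepsilon\le25\varepsilon$. □

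The third result produces a multilevel hierarchy for the problem. Put $t_k=b_{k+1}^2/a_k^2$, so that $4c_k\le t_k\le c_{k+1}/4$.

**Lemma 2** *Assume A1 or A2, and let $(u_k)$ be bounded. There are algorithms with outputs $D_0,D_1,\dots$, a constant $B$, and a bounded sequence $(w_k)$ such that, for all $\mu\in\mathcal M$,*

$$\sum_kE_\mu(D_k)=z(\mu),\qquad E_\mu(D_k^2)\le w_k^2a_k^2,\qquad E_\mu(\text{cost of }D_k)\le Bt_k .$$

*If $(u_k)$ tends to zero, or is square summable, the same holds for $(w_k)$. Under A1, one can take $B=3$ and $w_k=100(u_k+u_{k+1})$.*

*Proof* Under A1, choose $(y_k,Y_k)$ within a factor 2 of the infimum (6) at $c_k$, with $y_0=Y_0=0$. By Proposition 1, the bias is at most $50u_ka_k$ and $\|Y_k\|_2\le50u_kb_k$. Let $D_k$ be $y_{k+1}-y_k$ plus the mean of $\lceil t_k\rceil$ independent copies of $Y_{k+1}-Y_k$. Both $|E_\mu(D_k)|$ and the standard deviation of $D_k$ are at most $50(u_k+u_{k+1})a_k$. The mean cost is at most $2\lceil t_k\rceil\le3t_k$, and the means telescope to $z(\mu)$.

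Under A2, put $\varepsilon_j=\min(1,e(c_j)+2^{-j}a_j)$. This sequence is nonincreasing and $\varepsilon_0=1$. For each $j$, some algorithm of cost at most $c_j$ has error at most $\varepsilon_j$ with probability at least $3/4$. Fix an integer $m$ with $\exp(-m/16)\le1/(4\sqrt\lambda)$.

We define $Z_k$ in stages, starting from $y_0=0$. At stage $j=1,\dots,k$, take the median of $m(k-j+1)$ independent runs of the $j$th algorithm. Let $y_j$ be the point of $[y_{j-1}-\varepsilon_{j-1},y_{j-1}+\varepsilon_{j-1}]$ nearest to this median. Set $Z_k=y_k$.

Say that stage $j$ fails if its median has error above $\varepsilon_j$. By Hoeffding's inequality, this has probability at most $\exp(-m(k-j+1)/8)$. As long as no stage has failed, $|y_j-z|\le\varepsilon_j$. If the first failure is at stage $j$, then

$$|Z_k-z|\le(k-j+2)\varepsilon_{j-1}\le2^{k-j+1}\varepsilon_{j-1}.$$

Using (4), we find that

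$$\|Z_k-z\|_2\le\sum_{i=0}^k(2\sqrt\lambda)^{i-k}\varepsilon_i\le a_k\tilde u_k,\qquad\text{where }\tilde u_k=\sum_{i=0}^k2^{i-k}(u_i+2^{-i}).$$

Since $c_{j+1}\ge16c_j$, the cost of $Z_k$ is $O(c_k)$. Also, $c_{k+1}\le\lambda t_k$ by (4). So $D_k=Z_{k+1}-Z_k$ and $w_k=\tilde u_k+\tilde u_{k+1}$ have the stated properties. □

*Proof of Theorem 1* The mean $\bar X_{N(c)}$ can be computed at cost at most $c$. By Markov's inequality, the error bound in (a) implies that $e(c)=O(\varphi(c))$, and hence that $(u_k)$ is bounded.

For the converse, we describe a construction that will also serve for Theorems 2 and 3. Choose weights with $V_0=2$ and $V_k\le V_{k+1}\le2V_k$, and put $p_k=a_k^2/V_k$. Then $\sum p_k\le2/3$. Draw a level $J$ with $P(J=k)=p_k$ for $k\ge0$, and set

$$X=D_J/p_J,\qquad\tau=t_J+\text{cost of }D_J. \tag{8}$$

With the remaining probability, set $J=-1$, $X=0$ and $\tau=1$. This is a single-term estimator in the sense of [14]. It is unbiased because $E_\mu|X|\le\sum w_ka_k<\infty$.

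Given $c\ge1$, let $\kappa$ be the index with $c_\kappa\le c<c_{\kappa+1}$. Then

$$\min(b_{k+1}^2,\,ca_k^2)\le4\cdot4^{-|k-\kappa|}\,r(c)\quad\text{for all }k,\qquad\min(b_{\kappa+1}^2,\,ca_\kappa^2)\ge r(c). \tag{9}$$

For $k<\kappa$ the upper bound follows from $b_\kappa^2\le r(c)$, and for $k>\kappa$ from $ca_{\kappa+1}^2\le r(c)$. For $k=\kappa$ it follows from whichever equality holds in (3).

Now $p_k(t_k\wedge c)=\min(b_{k+1}^2,ca_k^2)/V_k$. Moreover, $V_\kappa/V_k\le2^{|k-\kappa|}$ and $r(c)/V_\kappa\ge1/2$. So (9) gives, for every $\mu$,

$$\frac{r(c)}{V_\kappa}\le E_\mu(\tau\wedge c)\le1+(B+1)\sum_kp_k(t_k\wedge c)\le(12B+14)\frac{r(c)}{V_\kappa}. \tag{10}$$

Let $X'$ be the part of $X$ coming from levels with $t_k\le c$, and let $X''$ be the rest. Levels of the first kind have $k\le\kappa$. Levels of the second kind have $k\ge\kappa$ and $ca_k^2<b_{k+1}^2$, so (9) gives $a_k\le2\cdot2^{\kappa-k}\varphi(c)$ for them. With $w^*=\sup_kw_k$, it follows that

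$$E_\mu(X'^2)\le\sum_{k\le\kappa}w_k^2V_k,\qquad E_\mu|X''|\le4w^*\varphi(c).$$

Take $V_k=2^{k+1}$, so that the first sum is at most $2(w^*)^2V_\kappa$. Then (5) and (10) bound the mean absolute error by $\varphi(c)$ times a constant depending only on $B$ and $w^*$. This proves (a).

Under the hypotheses of (b), Proposition 1 shows that $\psi$ is itself a subcanonical rate. With $\varphi=\psi$ we have $u_k\le12$, so $B$ and $w^*$ are bounded by absolute constants. Since $\psi\le25e$, this proves (b). □

We turn to confidence intervals. Say that algorithms of cost at most $c$, returning pairs $(T_c,s_c)$ with $s_c>0$, give *normal intervals at rate $\varphi$* if

$$\frac{T_c-z(\mu)}{s_c}\Rightarrow N(0,1)\qquad\text{and}\qquad s_c=O_P(\varphi(c))$$

as $c\to\infty$, uniformly in $\mu$. Uniformity means that these statements hold when $\mu$ varies arbitrarily with $c$. The *Student interval* of an estimator uses $T_c=\bar X_{N(c)}$ and $s_c=\hat\sigma(c)/\sqrt{N(c)}$, where $\hat\sigma(c)$ is the sample standard deviation of $X_1,\dots,X_{N(c)}$. We put $s_c=1$ if this ratio is zero or undefined.

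**Theorem 2** *Let $\varphi$ be a subcanonical rate.*

*(a) Assume A1 or A2. If $u_k\to0$, there exists an unbiased estimator whose Student intervals are normal intervals at rate $\varphi$.*

*(b) Assume A2. If any algorithms, biased or not, give normal intervals at rate $\varphi$, then $u_k\to0$.*

*Proof* All estimates in this proof are uniform in $\mu$. For (a), Lemma 2 gives $w_k\to0$. Put $\rho_k=\min(1,w_k^{1/2}+(k+1)^{-1/2})$. Then $\rho_k\to0$, $w_k=o(\rho_k)$ and $\sum\rho_k^2=\infty$. Take $V_{k+1}=(1+\rho_k^2)V_k$, so that

$$\sum_{k\le\kappa}\rho_k^2V_k=V_{\kappa+1}-2\sim V_\kappa\to\infty,\qquad\sum_{k\le\kappa}w_k^2V_k=o(V_\kappa). \tag{11}$$

Let $(X^\circ,\tau)$ be the estimator (8) with these weights. To keep its variance from degenerating, we add noise. Put $X=X^\circ+\xi g_J$, where $\xi$ is an independent symmetric sign, $g_k=\rho_ka_k/p_k$ and $g_{-1}=0$. This estimator is again unbiased.

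Put $n=V_\kappa/\varphi(c)^2$ and $S=n\varphi(c)$, so that $S^2=nV_\kappa$. By (10), $R=E_\mu(\tau\wedge c)$ is of exact order $c/n$. Markov's inequality gives $P(N(c)<j)\le jR/c$, and Wald's identity gives $R\,E(N(c)+1)\le2c$. Hence $N(c)/n$ and $n/N(c)$ are both $O_P(1)$. It therefore suffices to control the first $\lfloor An\rfloor$ replications for each fixed $A>0$.

For $k>\kappa$ we have $a_k\le2^{\kappa+1-k}\varphi(c)$, so

$$n\,E\big(|X^\circ|+g_J;\,J>\kappa\big)\le n\sum_{k>\kappa}(w_k+\rho_k)a_k=o(S). \tag{12}$$

For $k\le\kappa$ we have $np_k\ge4^{\kappa-k}$. Since $p_kg_k^2=\rho_k^2V_k$, this and (11) give

$$n\,E\big((X^\circ)^2;J\le\kappa\big)=o(S^2),\qquad n\,E(g_J^2;J\le\kappa)\sim S^2,\qquad\max_{0\le k\le\kappa}\frac{g_k^2}{S^2}\le\max_{0\le k\le\kappa}\rho_k^24^{k-\kappa}\to0. \tag{13}$$

Split $X^\circ$ according to whether $J\le\kappa$, and center the two parts. By (12), (13) and the inequalities of Kolmogorov and Markov,

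$$\sum_{i\le N(c)}(X_i^\circ-z)=o_P(S),\qquad\sum_{i\le N(c)}(X_i^\circ-z)^2=o_P(S^2). \tag{14}$$

The same bounds and Chebyshev's inequality show that $S^{-2}\sum_{i\le An}g_{J_i}^2\to A$ in probability, and that $\max_{i\le An}g_{J_i}=o_P(S)$. Put $\Gamma^2=\sum_{i\le N(c)}g_{J_i}^2$. Then $\Gamma/S$ and $S/\Gamma$ are $O_P(1)$, and $\max_{i\le N(c)}g_{J_i}=o_P(\Gamma)$.

The signs are independent of the levels and of $N(c)$. The Berry–Esseen theorem, applied conditionally, gives $\Gamma^{-1}\sum_{i\le N(c)}\xi_ig_{J_i}\Rightarrow N(0,1)$. By (14),

$$\Gamma^{-1}\sum_{i\le N(c)}(X_i-z)\Rightarrow N(0,1),\qquad\Gamma^{-2}\sum_{i\le N(c)}(X_i-z)^2\Rightarrow1 .$$

Consequently $s_c=(1+o_P(1))\,\Gamma/N(c)$, which is of order $S/n=\varphi(c)$. This proves (a).

For (b), choose $M$ such that $P_\mu(s_c>M\varphi(c))\le1/32$ for all $\mu$ and all large $c$. Fix an integer $m$, take $m$ independent copies $(T^i,s^i)$, and let $T$ be the mean of the $T^i$ weighted by $1/s^i$. Then

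$$T-z=\frac{\sum_i(T^i-z)/s^i}{\sum_i1/s^i}.$$

For large $c$, the numerator has absolute value at most $2\sqrt m$ with probability at least $0.9$. With probability at least $15/16$, at least half of the $s^i$ are at most $M\varphi(c)$. So, for large $c$,

$$e(mc)\le\frac{4M\varphi(c)}{\sqrt m}=4M\varphi(mc)\sqrt{\frac{r(c)}{r(mc)}} .$$

If $m\ge\lambda^j$, A2 yields $\limsup e(c)/\varphi(c)\le4M2^{-j}$. Now let $j\to\infty$. □

We finish with finite variance estimators. For these, (5) bounds the error by a multiple of $\sqrt{E(\tau\wedge c)/c}$, which is the exact order in Theorems 1 and 2 of [18]. The rate $\varphi$ thus corresponds to $E(\tau\wedge c)=O(r(c))$. Our necessary condition requires the difficulty at different budgets to come from one distribution over models.

**A3.** There exist $\eta>0$ and a prior $\Pi$ on $\mathcal M$ (for which $z$ and the maps $\mu\mapsto\mu(F)$, $F$ Borel, are measurable) such that, for all large $c$, every algorithm $T$ of cost at most $c$ satisfies

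$$\int P_\mu\big(|T-z(\mu)|\ge\eta\,e(c)\big)\,\Pi(d\mu)\ge\eta .$$

**Theorem 3** *Let $\varphi$ be a subcanonical rate and assume A1 or A2.*

*(a) If $\sum u_k^2<\infty$, there exists an unbiased estimator with $\sup_\mu\mathrm{Var}_\mu(X)<\infty$ and $\sup_\mu E_\mu(\tau\wedge c)=O(r(c))$.*

*(b) Assume also A3. Suppose that some unbiased estimator has $\mathrm{Var}_\mu(X)<\infty$ and $E_\mu(\tau\wedge c)=O(r(c))$ for each $\mu\in\mathcal M$, not necessarily uniformly. Then $\sum u_k^2<\infty$.*

*Proof* For (a), use (8) with $V_k\equiv2$. Then $E_\mu(X^2)\le2\sum w_k^2$, and (10) bounds the truncated mean.

For (b), choose $H\ge1$ so large that the set

$$\mathcal A=\{\mu:\ E_\mu(X^2)\le H\text{ and }E_\mu(\tau\wedge c_j)\le Hb_j^2\text{ for all }j\}$$

has prior probability at least $1-\eta/3$. On $\mathcal A$, we have $P_\mu(\tau>c_j)\le Ha_j^2$. With $c_{-1}=0$, put

$$X^{(j)}=X\,I(c_{j-1}<\tau\le c_j),\qquad v_j=E_\mu\big((X^{(j)})^2\big).$$

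By interrupting the run, a copy of $X^{(j)}$ can be generated at cost at most $\tau\wedge c_j$. Let $T_k$ be the sum, over $j\le k$, of independent sample means of $\lceil2^{k-j}/a_k^2\rceil$ copies of $X^{(j)}$. For $\mu\in\mathcal A$, (3) shows that its mean cost is at most $4Hc_k$. Also,

$$\mathrm{Var}_\mu(T_k)\le a_k^2\sum_{j\le k}2^{j-k}v_j,$$

$$\big(E_\mu(T_k)-z(\mu)\big)^2\le\Big(\sum_{j>k}\sqrt{Hv_j}\,a_{j-1}\Big)^2\le2Ha_k^2\sum_{j>k}2^{k+1-j}v_j .$$

Summing over $k$, we obtain

$$\sum_k\frac{E_\mu\big((T_k-z(\mu))^2\big)}{a_k^2}\le(2+4H)\,E_\mu(X^2)\le6H^2 . \tag{15}$$

Put $M=12H/\eta$, and abort $T_k$ if its cost would exceed $Mc_k$. On $\mathcal A$, this happens with probability at most $\eta/3$. Applying A3 to the aborted algorithm gives, for large $k$,

$$\int_{\mathcal A}P_\mu\big(|T_k-z(\mu)|\ge\eta\,e(Mc_k)\big)\,\Pi(d\mu)\ge\eta/3 .$$

Together with (15), this shows that $\sum e(Mc_k)^2/a_k^2<\infty$. Under A1, Proposition 1 gives $e(c_k)\le300\sqrt M\,e(Mc_k)$. Under A2, choose $j$ with $16^j\ge M$; then (4) gives $u_{k+j}\le\lambda^{j/2}e(Mc_k)/a_k$. In either case $\sum u_k^2<\infty$. □

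*Remark 2* Inequality (15) uses none of A1–A3. It shows that interrupting the runs of a finite variance estimator with $E(\tau\wedge c)=O(r(c))$ yields an error $o(\varphi(c_k))$ at mean cost $O(c_k)$.

*Remark 3* Part (b) fails without A3. Let $\varphi$ satisfy A2, and let $\mathcal M$ contain two point masses for each $k$, with targets $\pm a_k$. Suppose that $k$ can be read at price 1, and the sign only at price $2c_k$. Then $u_k\ge1$ for all $k$. Now read the sign with probability $a_k^2$ and return it divided by $a_k$, returning 0 otherwise. This estimator is unbiased, with $E(X^2)=1$ and $E(\tau\wedge c)\le1+2r(c)$.

## 3 Applications to Multilevel Hierarchies

Suppose that $z=E(W)$ and that coupled approximations $W_1,W_2,\dots$ to $W$ can be simulated. Put $W_0=0$ and $\Delta_n=W_n-W_{n-1}$. A scenario is the sequence $(\Delta_n:n\ge1)$, and reading $\Delta_n$ has price $2^n$. For $0<\beta\le1$ and $\alpha\ge\beta/2$, let $\mathcal M(\alpha,\beta)$ consist of all laws with

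$$\|\Delta_n\|_4\le2^{-\beta n/2},\qquad|E(\Delta_n)|\le2^{-\alpha n}\qquad(n\ge1).$$

The target is $z=\sum_nE(\Delta_n)$; we suppress the constant factor that normalizes its range. Up to scaling, the Euler scheme for a stochastic differential equation with Lipschitz coefficients and a Lipschitz terminal payoff belongs to $\mathcal M(1/2,1)$; see [11].

The class is convex and tight. By Fatou's lemma and uniform integrability, it is weakly closed and $z$ is continuous on it. Hence A1 holds. Put

$$e^*(c)=\begin{cases}c^{-1/2}\log c,&\beta=1;\\ c^{-\alpha/(2\alpha+1-\beta)},&\beta<1.\end{cases}$$

The MLMC complexity theorem [7] provides a biased algorithm of deterministic cost at most $c$ and root mean square error $O(e^*(c))$ on this class. So $e(c)=O(e^*(c))$.

**Proposition 2** *For $\mathcal M(\alpha,\beta)$, the minimax error is of exact order $e^*(c)$, and A3 holds.*

*Proof* For a sequence $m=(m_n)$ with $|m_n|\le2^{-\alpha n-1}$, let $\mu_m$ make the $\Delta_n$ independent, with values $\pm2^{-\beta n/2}$ and means $m_n$. Under $\Pi$, let the $m_n$ be independent and uniform on $[-2^{-\alpha n-2},2^{-\alpha n-2}]$.

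Fix a small $\rho>0$ and define a shift $h=(h_n)$. If $\beta=1$, put $h_n=\rho c^{-1/2}$ whenever $2^{\alpha n}\le c^{1/2}$. If $\beta<1$, put $h_L=\rho2^{-\alpha L}$ for the least $L\ge1$ with $2^{(2\alpha+1-\beta)L}\ge c$. All other entries are zero. In both cases, $d=\sum h_n$ is of exact order $\rho\,e^*(c)$.

The total variation distance between the laws of $m$ and $m+h$ under $\Pi$ is at most $\sum h_n2^{\alpha n+1}=O(\rho)$. One read of $\Delta_n$ contributes at most $\frac43h_n^22^{\beta n}$ to the relative entropy between runs under $\mu_m$ and $\mu_{m+h}$. By the chain rule, the relative entropy for a complete run of cost at most $c$ is bounded by

$$\tfrac43\,c\,\max_nh_n^22^{(\beta-1)n}\le\tfrac43\rho^2 .$$

Let $f(m)=P_{\mu_m}(|T-z(\mu_m)|\ge d/2)$. The two targets differ by $d$, so Pinsker's inequality gives $f(m)+f(m+h)\ge1-\rho$. Integrating over $m$ gives $2\int f\,d\Pi\ge1-O(\rho)$. For small $\rho$, therefore, $\int f\,d\Pi\ge1/3$. This implies that $e(c)\ge d/2$. Since $e(c)=O(e^*(c))$, it also implies A3. □

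**Corollary 1** *Consider $\mathcal M(\alpha,\beta)$, and let $\varphi$ be a subcanonical rate that is proportional, for large $c$, to the expression in Table 1. Then each property in the table can be achieved at rate $\varphi$ exactly for the stated values of $\delta$.*

**Table 1** Attainable rates for a multilevel hierarchy

| Case | Rate $\varphi(c)$ | Unbiased sample mean | Normal intervals | Unbiased, finite variance, $E(\tau\wedge c)=O(r(c))$ |
|---|---|---|---|---|
| $\beta=1$ | $e^*(c)(\log\log c)^{\delta/2}$ | $\delta\ge0$ | $\delta\ge0$ | $\delta>1$ |
| $\beta<1$ | $e^*(c)(\log c)^{\delta/2}$ | $\delta\ge0$ | $\delta>0$ | $\delta>1$ |

*Proof* If $\beta=1$, then $r$ is slowly varying. So $r(c_{k+1})=4r(c_k)$ for large $k$, and $\log\log c_k$ is of exact order $k$. If $\beta<1$, then A2 holds and $c_{k+1}/c_k$ is bounded, so $\log c_k$ is of exact order $k$. In both cases, Proposition 2 shows that $u_k^2$ is of exact order $k^{-\delta}$.

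Theorems 1–3 now give every entry except that for normal intervals when $\beta=1$. Such intervals imply $e(c)=O(\varphi(c))$, so they require $\delta\ge0$. Proposition 3 below supplies them for $\delta=0$, and hence for all $\delta\ge0$. □

The first row shows that the condition $\delta>1$ in (2) cannot be relaxed while the variance stays finite. This remains so if the estimator uses many scenarios and chooses its levels adaptively. The lower bound concerns algorithms that see only the $\Delta_n$; it does not restrict methods that exploit further structure of an equation.

*Remark 4* Theorem 3(a) can fail when neither A1 nor A2 holds. Let $\mathcal M$ consist of the point masses at sequences with $|\Delta_n|\le2^{-n/2}$. Then $e(c)=O(c^{-1/2})$, so $(u_k)$ is square summable when $r(c)=1+\log c$. Suppose that an estimator as in Theorem 3(a) existed. All scenarios coincide under these models, so we could direct all of its reads to $\omega_1$. It would then be unbiased, with finite variance and the same cost bound, under every mixture of these point masses. The class of mixtures satisfies A1, lies in $\mathcal M(1/2,1)$, and carries the prior of Proposition 2. This contradicts Theorem 3(b).

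## 4 Two Explicit Examples

For $\beta=1$, the rate of biased MLMC and a valid interval can be obtained together from the St. Petersburg randomization. Let $P(J=n)=2^{-n}$ for $n\ge1$, let $\xi$ be an independent symmetric sign, and put

$$X=2^J\Delta_J+2^{J/2}\xi,\qquad\tau=2^J. \tag{16}$$

This estimator is unbiased, and both $E(\tau)$ and $\mathrm{Var}(X)$ are infinite.

**Proposition 3** *On $\mathcal M(\alpha,1)$, the Student intervals of (16) are normal intervals at rate $c^{-1/2}\log c$.*

*Proof* Feller's weak law [6, Sect. X.4] states that $(\tau_1+\dots+\tau_n)/(n\log_2n)\to1$ in probability. Hence $N(c)/n\to1$ in probability, where $n=\lfloor c/\log_2c\rfloor$.

Choose $L$ with $2^L$ of exact order $n\sqrt{\log n}$. With probability tending to one, none of the first $2n$ levels exceeds $L$. We may therefore replace $X$ by $X'=X\,I(J\le L)$. Uniformly in $\mu$,

$$L\le E(X'^2)\le2L,\qquad E(X'^4)\le32\cdot2^L=o(nL^2),\qquad|E(X')-z|=O(2^{-L/2})=o\big(\sqrt{L/n}\big).$$

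Lyapunov's theorem gives the CLT for the first $n$ copies of $X'$, centered at $z$. Kolmogorov's inequality allows $n$ to be replaced by $N(c)$. Chebyshev's inequality, applied to the sums of squares up to $(1\pm\varepsilon)n$, gives $\hat\sigma(c)^2/E(X'^2)\to1$ in probability. So the Student statistic is asymptotically standard normal, and $s_c$ is of order $\sqrt{L/n}$, that is, of order $c^{-1/2}\log c$. □

The proof is unchanged if $\|\Delta_n\|_4\le K2^{-n/2}$ for an unknown constant $K$. It therefore applies to the Euler setting of Sect. 3 with no tuning, and gives an interval of length $O_P(\varepsilon)$ at budget $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

For $\beta<1$, put $\gamma=2\alpha+1-\beta$ and choose any $\theta\in(2\alpha,\gamma)$. Let $D_n$ be the mean of $\lceil2^{(2\alpha-\beta)n}\rceil$ independent copies of $\Delta_n$. It has cost of order $2^{\gamma n}$, and $E(D_n^2)\le2\cdot4^{-\alpha n}$. Take $p_n=P(J=n)$ proportional to $2^{-\theta n}$, put $X=D_J/p_J$, and let $\tau$ be its cost. If $2^{\gamma L}$ is of order $c$, then

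$$\frac{E(\tau\wedge c)}{c}=O(2^{-\theta L}),\qquad E(X^2;J\le L)=O(2^{(\theta-2\alpha)L}),\qquad E(|X|;J>L)=O(2^{-\alpha L}).$$

By (5), the sample mean of this unbiased estimator has mean absolute error $O(2^{-\alpha L})=O(e^*(c))$, which is the minimax rate. By Corollary 1, no algorithm gives normal intervals at this rate.
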